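# Steiner Forests in the Bayesian Segmentation of Two-Color Images With a Global Constraint on the Number of Regions

Claude

*Autonomous unpublished manuscript*

***Abstract*—Destrempes, Mignotte, and Angers estimate a hidden Markov random field by minimizing a Potts energy to which each connected region adds $\omega$ times the square root of the image size. We ask which segmentation this criterion selects when the resolution increases at fixed noise. We treat two-color polygonal scenes on a periodic lattice, Lipschitz parametric likelihoods such as their Beta color model, and Potts parameters $\beta>0.85$, which include their choice $\beta=1$. For every $\omega>0$, the two color distributions are estimated consistently and the proportion of misclassified pixels tends to zero. Nevertheless, the estimator can join distant objects of the same color by filaments that do not exist in the scene. With two classes, we prove that these filaments asymptotically solve a Steiner forest problem, in which each component costs $\omega$ and length is measured in a first-passage norm determined by the noise and by $\beta$. This gives the limit of the number of regions for all but finitely many $\omega$. When more classes are available and some color is disconnected, an optimal solution has too many classes below a threshold given by the Steiner problem. For large $\omega$, the number of classes is right, because all objects of each color have been wired together.**

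***Index Terms*—Bayesian estimation, first-passage percolation, global constraints, hidden Markov random field (HMRF) models, image segmentation, number of classes, Potts model, Steiner forest.**

## I. Introduction

UNSUPERVISED segmentation with a hidden Markov random field (HMRF) model [2] requires the estimation of the labels, the class distributions, and the number of classes. Labels and distributions can be obtained together by maximizing their joint posterior distribution [3]. In order to obtain the number of classes as well, Destrempes, Mignotte, and Angers [1] add a global constraint, whose leading term charges $\omega|G|^{1/2}$ for each 8-connected region of the image lattice $G$. They give a stochastic algorithm for the resulting minimization problem. The statistical behavior of the minimizer itself is not studied there.

Existing theory does not settle that behavior. For independent labels, the joint maximization over labels and parameters is in general inconsistent [4]. Aue and Lee [5] prove that two information criteria recover the number of regions of a Gaussian image, but every candidate region must contain a ball of fixed radius and occupy a fixed fraction of the image. The criterion of [1] is minimized over all labelings, and its penalty has a special order of magnitude: $|G|^{1/2}$ is also the order of the energy of a line of pixels drawn across the image. It may therefore pay to draw such a line in order to save a region.

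Thin connections are familiar when connectedness is imposed as a hard constraint [6]. For deterministic planar sets, Dayrens, Masnou, Novaga, and Pozzetta [7] show that relaxing the perimeter among connected sets adds twice the length of a Steiner tree. For simply connected sets, a second tree appears in the complement. Dondl *et al.* [8], [9] approximate these functionals by phase fields and apply them to segmentation. These works are the closest to ours, and the link between connectedness and Steiner trees is theirs. They involve neither noise nor estimation. On the probabilistic side, limits are known for first-passage percolation [10], for random ferromagnetic energies without a connectedness term [11], and for connected sets of maximal random weight, either with weights of both signs [12] or with prescribed endpoints [13].

In this paper, we determine the limit of the estimator of [1], with two classes, on two-color polygonal scenes with periodic boundary conditions and $\beta>0.85$. The noise is fixed, the class parameters are unknown, and no restriction is placed on the candidate regions. Three features distinguish the problem from those above. The cost of a pixel is a log-likelihood ratio, which can be negative. A filament can have any shape, and must not disconnect the region that it crosses. Finally, the true boundaries carry a random energy of the same order as the filaments, so that one must modify them without disturbing the number of regions. We also derive consequences for the estimated number of classes. All results concern exact minimizers, and not the output of an algorithm stopped after a finite time.

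Section II describes the model and states the results. Section III proves the limit theorem. The appendices contain a counting bound, two lemmas on connectedness, and the construction of the first-passage norm.

## II. The Constrained Estimator and Its Limit

### A. Model Considered in This Paper

Let $n$ be a multiple of 4, and let $G=(\mathbb Z/n\mathbb Z)^2$. Adjacency and connectedness of pixels refer to the 8-neighbors, and distances refer to the sup norm $\|\cdot\|$. A *region* of a labeling $x:G\to\{0,\dots,K-1\}$, $K\ge2$, is a maximal connected set of pixels with the same label. We write $r(x)$ for the number of regions, $L(x)$ for the number of labels used (the *classes*), and $|\partial x|$ for the number of adjacent pairs with different labels. For a set $A$ of pixels, $\partial A$ is the set of adjacent pairs with exactly one pixel in $A$.

The likelihood is a family of positive continuous densities $p_\theta$ on an open subset of a Euclidean space, indexed by a compact set $\Theta\subset\mathbb R^d$. We assume that, for some function $M\ge 1$ and some $a>0$,

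$$|\log p_\theta(y)-\log p_{\theta'}(y)|\le M(y)\|\theta-\theta'\|,\qquad \sup_\theta E_\theta\, e^{aM}<\infty. \tag{1}$$

The multivariate Beta model of [1], with its Jacobian included, satisfies (1) on compact parameter sets with positive shape parameters. Indeed, in the logit coordinates $\xi(y)$, one can take $M=C(1+\|\xi(y)\|)$, and $\xi(y)$ has exponential tails. We write $h^2(\theta,\theta')=\int(\sqrt{p_\theta}-\sqrt{p_{\theta'}})^2$.

An *optimal solution* is a minimizer $(\hat x,\hat\phi)$, over all labelings $x$ and all $\phi\in\Theta^K$, of

$$f(x,\phi)=-\sum_s\log p_{\phi_{x_s}}(y_s)+\beta|\partial x|+\rho(x), \tag{2}$$

$$\rho(x)=\omega n\, r(x)+\sum_{\text{regions }R}\left(2\log|R|+\log(1-n^{-2})\right).$$

This is the criterion of [1, eqs. (5) and (12)], with exact maximum likelihood estimators. Note that $|\rho(x)-\omega n\,r(x)|\le4r(x)\log n$.

A *scene* is a covering of the unit torus by two nonempty closed sets $\Omega_0,\Omega_1$ with disjoint interiors, each a finite union of nondegenerate triangles. The connected components of $\Omega_j$ are the *objects* of color $j$, and $m_j$ is their number. Put $\Gamma=\Omega_0\cap\Omega_1$. The true labeling is $x^0_s=0$ if $s\in n\Omega_0$, and $x^0_s=1$ otherwise. It has $|\partial x^0|=O(n)$, and $r(x^0)=O(1)$ because its small regions can only occur near the vertices. The observations are independent, and a pixel of true label $j$ has density $p_j=p_{\theta_j}$, where $p_0\ne p_1$.

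**Throughout the paper, $\omega>0$ and $\beta>\beta_0=0.85$.** We fix $\beta_1\in(\beta_0,\beta)$. The letters $c,C$ denote positive constants that do not depend on $n$. The abbreviation w.h.p. means "with probability tending to 1 as $n\to\infty$."

### B. Consistency of the Estimator

The following inequality is proved in Appendix I. It combines a Peierls estimate with the method of Barron and Cover [14].

*Proposition 1:* Let the $y_s$ be independent, with densities $p_{\vartheta_s}$ for any given $\vartheta_s\in\Theta$. Then, w.h.p., for all $(x,\phi)$,

$$\sum_s\log\frac{p_{\phi_{x_s}}(y_s)}{p_{\vartheta_s}(y_s)}\le\beta_1|\partial x|-c\sum_sh^2(\phi_{x_s},\vartheta_s)+Cr(x)\log n. \tag{3}$$

*Theorem 1:* For any $K\ge2$, w.h.p., every optimal solution has the following properties.

1. $r(\hat x)\le C$ and $|\partial\hat x|\le Cn$.
2. At most $Cn$ pixels receive a parameter that is at least as close, in the distance $h$, to the wrong color as to the true one.
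3. If $k$ is the most frequent label among the pixels of true label $j$, then $h^2(\hat\phi_k,\theta_j)\le C/n$.

*Proof:* Put $\bar f=f+\sum_s\log p_{x^0_s}(y_s)$. By (3),

$$\bar f(x,\phi)\ge(\beta-\beta_1)|\partial x|+c\sum_sh^2(\phi_{x_s},\theta_{x^0_s})+(\omega n-C\log n)\,r(x). \tag{4}$$

At the true labeling and parameters, $\bar f\le Cn$. Hence, each of the three terms is at most $Cn$ at an optimal solution, which gives 1. A pixel counted in 2 contributes at least $h^2(\theta_0,\theta_1)/4$ to the sum. The label in 3 is carried by at least $cn^2$ pixels of true label $j$. ∎

When $K=2$, we can therefore name the labels so that $h^2(\hat\phi_j,\theta_j)\le C/n$ for $j=0,1$. Then $\hat x$ differs from $x^0$ at no more than $Cn$ pixels. We always use this naming.

### C. Cost of a Filament

A *filament* is a finite nonempty set $A\subset\mathbb Z^2$ such that both $A$ and its complement are connected. Fix $j\in\{0,1\}$, and let $(Y_s)_{s\in\mathbb Z^2}$ be independent with density $p_{1-j}$. The cost of giving the wrong label $j$ to a set $A$ is

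$$H_j(A)=\beta|\partial A|+\sum_{s\in A}w_s,\qquad w_s=\log\frac{p_{1-j}(Y_s)}{p_j(Y_s)}. \tag{5}$$

The mean $\kappa_j=Ew_s$ is a Kullback–Leibler divergence. We partition $\mathbb Z^2$ and $G$ into $4\times4$ squares, called *tiles*. Let $T_j(s,s')$ be the minimum of $H_j$ over the filaments that meet the tile of $s$ and the tile of $s'$.

*Proposition 2:* There is a norm $\mu_j$ on $\mathbb R^2$, with $\mu_j(v)\le(6\beta+\kappa_j)\|v\|$, that has the following properties.

1. $n^{-1}\max_{s,s'\in[-n,n]^2}|T_j(s,s')-\mu_j(s-s')|\to0$ in probability.
2. Given $p,q\in[-1,1]^2$ and $\delta>0$, there is w.h.p. a filament $A$ with $O(n)$ pixels that lies within distance $\delta n$ of the segment $n[p,q]$, comes within distance 5 of both of its ends, and satisfies $H_j(A)\le n\mu_j(q-p)+\delta n$.

The proof is given in Appendix III.

### D. Limit of the Optimal Segmentation

A *network* $\Sigma$ is a finite, possibly empty, collection of closed segments in the unit torus. Let $\lambda_j(\Sigma)$ be the sum of their $\mu_j$-lengths, and let $k_j(\Sigma)$ be the number of connected components of $\Omega_j\cup\Sigma$. Define

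$$S_j(k)=\inf\{\lambda_j(\Sigma):k_j(\Sigma)\le k\},\qquad J_j=\min_{1\le k\le m_j}\big(S_j(k)+\omega k\big). \tag{6}$$

Thus, $J_j$ is the infimum of $\lambda_j+\omega k_j$ over all networks. It is the value of a Steiner forest problem whose terminals are the objects of color $j$. Our main result is the following.

*Theorem 2:* Let $K=2$ and $\varepsilon>0$. Then, w.h.p., for every optimal solution and for $j=0,1$, there is a network $\Sigma_j$ such that:

1. $\lambda_j(\Sigma_j)+\omega k_j(\Sigma_j)\le J_j+\varepsilon$;
2. the number $r_j(\hat x)$ of regions with label $j$ equals $k_j(\Sigma_j)$;
3. the Hausdorff distance between $\{s/n:\hat x_s=j\}$ and $\Omega_j\cup\Sigma_j$ is at most $\varepsilon$.

Suppose that $m_0+m_1>2$, that is, some color is disconnected. Define

$$\omega_o=\min_j\min_{1\le k<m_j}\frac{S_j(k)}{m_j-k},\qquad \omega_c=\max_j\max_{2\le k\le m_j}\frac{S_j(1)-S_j(k)}{k-1}. \tag{7}$$

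Both numbers are positive, since $S_j(m_j)=0$ and distinct objects of one color are at positive distance.

*Corollary 1:* Let $K=2$. Then, w.h.p., $r_j(\hat x)$ minimizes $S_j(k)+\omega k$ over $1\le k\le m_j$. In particular, it converges in probability for all but finitely many $\omega$. If $m_0+m_1>2$, then, w.h.p.:

- $r(\hat x)=m_0+m_1$ if $\omega<\omega_o$, and $r(\hat x)<m_0+m_1$ if $\omega>\omega_o$;
- $r(\hat x)\ge3$ if $\omega<\omega_c$, and $r(\hat x)=2$ if $\omega>\omega_c$.

*Proof:* Apply Theorem 2 with $\varepsilon$ smaller than $\omega$ and than every positive gap between the numbers $S_j(k)+\omega k$. Then compare these numbers with their values at $k=m_j$ and at $k=1$. ∎

For example, consider two squares of color 1 on a background of color 0, at a distance $d$ relative to the side of the image. Then $\omega_o=\omega_c$ is their $\mu_1$-distance. With the values $\beta=\omega=1$ used in [1], the two squares are joined w.h.p. as soon as $d<1/(6+\kappa_1)$. The gap that is bridged contains a number of pixels proportional to $n$.

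### E. Number of Classes

The constraint $\rho$ counts regions and not classes. This has an immediate consequence, valid for any data.

*Proposition 3:* Given an optimal solution $(\hat x,\hat\phi)$, there is one with the same regions and exactly $\min(K,r(\hat x))$ classes. If $L(\hat x)<K$ and a class $k$ of $\hat x$ has several regions, then $\hat\phi_k$ maximizes the likelihood of each of them separately.

*Proof:* Move one of these regions to an unused label. The regions, $|\partial x|$, and $\rho$ are unchanged, and the new label can receive any parameter. The choice $\hat\phi_k$ leaves $f$ unchanged, and no choice can decrease it. ∎

*Theorem 3:* Let $K\ge3$.

1. There is $\omega_+<\infty$ such that, if $\omega>\omega_+$, then w.h.p. every optimal solution has two regions and two classes. It is then described by Theorem 2.
2. If $m_0+m_1>2$ and $\omega<\omega_c$, then w.h.p. every optimal solution has at least three regions, and some optimal solution has at least three classes. In the Beta model with fixed decorrelation and with $\theta_0,\theta_1$ interior to $\Theta$, w.h.p. every optimal solution has at least three classes.
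3. Add to $f$ a term $g_nL(x)$, where $g_n/n\to\infty$ and $g_n/n^2\to0$. Then, for every $\omega>0$, w.h.p. every minimizer has two classes and is described by Theorem 2.

*Proof:* By (4), w.h.p., $\bar f\ge0$ everywhere, and $\bar f\ge cn^2$ on labelings with one class. A minimizer with two classes is also optimal for $K=2$.

1\) Apply Lemma 4 of Appendix II to $x^0$, with $O(1)$ paths of $O(n)$ tiles that link all regions of each label. By (16), we obtain w.h.p. a labeling with at most two regions and $\bar f\le C_1n+2\omega n$, where $C_1$ does not depend on $\omega$. By (4), three or more regions cost at least $3\omega n-o(n)$. Take $\omega_+=C_1$.

2\) An optimal solution with two classes has at least three regions by Corollary 1. So all optimal solutions do, and Proposition 3 gives the first assertion. In the Beta model with fixed decorrelation, suppose that an optimal solution has two classes. Its two parameters are interior by Theorem 1, and one of them maximizes the likelihood of two different regions. By the likelihood equations, the logarithm of the first decorrelated feature has the same average on both regions. Almost surely, this happens for no pair of disjoint nonempty sets of pixels.

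3\) The true solution has value at most $2g_n+Cn$. This is less than both $3g_n$ and $cn^2$. ∎

## III. Proof of the Limit Theorem

We remove the errors of $\hat x$ that lie away from $n\Gamma$, and we bound their cost from below by the length of a network. We then replace them by filaments along almost optimal networks. Near $n\Gamma$, we keep $\hat x$ except along a few short paths. In this way, the energy of the true boundaries cancels and never has to be computed.

### A. Preliminaries

Fix $0<\varepsilon_1<\omega/3$, and choose networks $\Sigma_j^*$ with $\lambda_j(\Sigma_j^*)+\omega k_j(\Sigma_j^*)\le J_j+\varepsilon_1$. After subdividing and discarding segments, we may assume that the segments of $\Sigma_j^*$ have lengths in $(0,1/10]$, and that they meet one another and $\Omega_j$ only at their endpoints.

Next, fix a small $\delta>0$. The constants $C$ do not depend on $\delta$ or on the networks. The constants $C_*$ may depend on the networks, but not on $\delta$. The terms $O(\cdot)$ and $o(\cdot)$, as $n\to\infty$, may depend on both.

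Write $y_s=Y_s^{x_s^0}$, where $Y^0$ and $Y^1$ are independent fields on $G$, each i.i.d., with densities $p_0$ and $p_1$. Define $H_j$ on $G$ from $Y^{1-j}$. Applying (3) to that field gives, w.h.p., for all $A\subset G$,

$$H_j(A)\ge c|A|-Cr(\mathbf 1_A)\log n. \tag{8}$$

The restriction of $Y^{1-j}$ to a box of side $n/2$ can be extended to an i.i.d. field on $\mathbb Z^2$. Hence, Proposition 2 can be used in finitely many such boxes, chosen so that every set of diameter at most $n/5$ lies in one of them. We work on the event where these conclusions, Theorem 1, and (15) hold.

For a binary labeling, put

$$U(x)=\beta|\partial x|-\sum_s\log p_{x_s}(y_s).$$

An *error* is a pixel with $\hat x_s\neq x_s^0$. There are at most $C_0n$ errors, and $r(\hat x)\le C$.

### B. Removing the Distant Errors

The *level* of a pixel $s$ is $\lfloor\operatorname{dist}(s,n\Gamma)\rfloor$. The levels of adjacent pixels differ by at most 1. Let $N_t$ be the number of errors of level $t$ or $t+1$, and put $\tau=\delta e^{-3C_0/\delta}$. We have $\sum_tN_t\le2C_0n$, whereas $\sum_{\tau n\le t\le\delta n}\delta n/t\sim3C_0n$. So there is an integer $t\in[\tau n,\delta n]$ such that $N=N_t$ satisfies

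$$Nt\le\delta n,\qquad\text{and hence}\qquad N\tau\le\delta. \tag{9}$$

Let $V$ be the set of pixels of level greater than $t$. A pixel of $V$ has the same true label as its neighbors. Define $\tilde x=x^0$ on $V$, and $\tilde x=\hat x$ elsewhere. We claim that

$$r(\tilde x)\le r(\hat x)+8N. \tag{10}$$

It suffices to show that a region $R$ of $\tilde x$ either contains a region of $\hat x$, or is adjacent to an error of level $t$ or $t+1$.

Suppose first that $R$ contains an unchanged pixel, and that the $\hat x$-region of this pixel is not contained in $R$. A path in that region leads to a first changed pixel $u\in V$. The preceding pixel belongs to $R$. It is an unchanged error, so it lies outside $V$, and $u$ has level $t+1$. Suppose next that all pixels of $R$ were changed. Then any pixel outside $R$ and adjacent to it is an error of level $t$. This proves (10).

Divide the columns into bands of width between $\tau n/4$ and $\tau n/2$. In each band, cut between two adjacent columns that contain $O(1)$ errors; such columns exist by averaging. Do the same with the rows. We obtain rectangular *cells* with sides at most $\tau n$, whose borders contain $O(1)$ errors in total.

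A *piece* is a connected component of the set of errors that lie in $V$ and in a given cell. A piece $P$ has a single label $j$ in $\hat x$, and we write $H(P)=H_j(P)$. A piece with no pixel on a cell border or at level $t+1$ is a region of $\hat x$. So there are $O(1)$ pieces. Only $O(1)$ adjacent pairs join a piece to an error outside it. Therefore,

$$U(\hat x)=U(\tilde x)+\sum_PH(P)+O(1). \tag{11}$$

### C. Lower Bound

View a piece $P$ as a subset of $\mathbb Z^2$. A *hole* of $P$ is a finite component of its complement. A hole lies in the cell of $P$ and contains a pixel $u$ adjacent to $P$. If $u\notin V$, then $u$ is adjacent to a pixel of $P$ of level $t+1$. If $u\in V$, then $u$ is not an error, and its $\hat x$-region is contained in the hole. Hence, $P$ has $O(1)$ holes, and (8) gives

$$H(P)\ge c|P|-o(n). \tag{12}$$

A region cannot be both adjacent to and enclosed by each of two distinct pieces, since each piece would then lie in a hole of the other. So at most $N+r(\hat x)$ pieces have holes. The other pieces are filaments, and Proposition 2 gives

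$$H(P)\ge\mu_j(s-s')-o(n)\quad\text{for all }s,s'\in P. \tag{13}$$

Define a graph $\mathcal G_j$ whose vertices are the objects of color $j$ and the pieces of label $j$. Two pieces are linked if they are adjacent. A piece is linked to an object $O$ if it has a pixel of level $t+1$ within distance $t+2$ of $nO$.

A pixel with $\hat x_s=j$ either belongs to a piece, or lies within distance $t+1$ of $nO$ for some object $O$ of color $j$. This object is unique if $\delta$ is small. Map the pixel to that piece or object. Adjacent pixels of label $j$ are mapped to equal or linked vertices. Every vertex is reached, since an object has more than $C_0n$ pixels. Hence, $\mathcal G_j$ has at most $r_j(\hat x)$ components.

Take a minimal subgraph $\mathcal F_j$ that contains all the objects and connects those that are connected in $\mathcal G_j$. It is a forest whose leaves are objects. So the degrees of its objects and of its pieces of degree at least 3 add up to at most $4m_j$. Draw the following segments.

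1. For each edge between two pieces, draw a segment joining two adjacent pixels, one in each piece.
2. For each edge between a piece and an object $O$, draw a segment of length at most $t+2\le2\delta n$ from a pixel of the piece to $nO$.
3. In each piece of degree $k$, join the $k$ pixels chosen above by $k-1$ segments, each of length at most $\tau n$.

Dividing by $n$ gives a network $\Sigma_j$, and $k_j(\Sigma_j)$ is at most the number of components of $\mathcal G_j$ that contain an object.

For the pieces of degree 2 without holes, (13) bounds the length of the segment. All the other segments have total length at most

$$O(1)+8m_j\delta n+(4m_j+N+r(\hat x))\tau n\le C\delta n,$$

by (9). Let $u_j$ be the total number of pixels in the pieces of label $j$ that are not in $\mathcal F_j$. Using (12) for all pieces to which (13) was not applied, we obtain

$$\sum_PH(P)\ge\sum_{j=0,1}\big(n\lambda_j(\Sigma_j)+cu_j\big)-C\delta n-o(n). \tag{14}$$

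### D. Construction of a Competitor

Shorten each segment of $\Sigma_0^*$ and $\Sigma_1^*$ by $C_*\delta$ at both ends, so that the shortened segments are at distance more than $5\delta$ from one another and from $\Gamma$. Those of $\Sigma_j^*$ lie in $\Omega_{1-j}$. Along each of them, take the filament given by Proposition 2 and give it the label $j$ in $\tilde x$. Call the result $x''$.

These filaments are pairwise nonadjacent, and they lie in $V$ together with their neighbors. By (10) and Lemma 3,

$$U(x'')\le U(\tilde x)+n\sum_j\lambda_j(\Sigma_j^*)+C_*\delta n,\qquad r(x'')\le C_*+8N.$$

For an object $O$ of color $j$, let $X_O$ be the set of pixels with $x''_s=j$ within distance $t+1$ of $nO$. Every pixel of label $j$ belongs to some $X_O$ or to one of the new filaments. A ball of radius $t$ centered in $nO$ contains at least $ct^2$ pixels interior to $nO$, whereas $x''$ differs from $x^0$ at $O(n)$ pixels. So every such ball meets $X_O$. Since $O$ is connected, any two pixels of $X_O$ are joined by a chain in $X_O$ with steps of length at most $3t$.

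We now select pairs of pixels that have the same label and lie in different regions of $x''$.

1. Using a spanning forest on the set of regions, select at most $r(x'')$ pairs, each at distance at most $3t$, that link together all the regions meeting $X_O$, for every object $O$.
2. At each endpoint of a segment of $\Sigma_j^*$, link the filaments of the incident segments to one another. If the endpoint lies in an object $O$ of color $j$, link them to $X_O$ as well. This takes at most $C_*$ pairs, each at distance at most $C_*\delta n$.

By (9), the sum of all these distances is at most $C_*\delta n$. Join each pair by a shortest path of tiles. The path contains both labels, since it meets two distinct regions with the same label. Lemma 4 and (16) give a labeling $x'$ with

$$r(x')\le\sum_jk_j(\Sigma_j^*),\qquad U(x')\le U(x'')+C_*\delta n+o(n).$$

Consequently,

$$U(x')+\omega n\,r(x')\le U(\tilde x)+n(J_0+J_1+2\varepsilon_1)+C_*\delta n+o(n).$$

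### E. Comparison

We have $f(\hat x,\hat\phi)\le f(x',\hat\phi)$. By Theorem 1 and compactness, $\hat\phi_j$ lies within $o(1)$ of a parameter whose density is $p_j$. The labelings $\hat x$ and $x'$ differ only on the pieces, the new filaments, and the paths of tiles. These are $O(1)$ connected sets with $O(n)$ pixels. By (1) and (15), replacing $p_{\hat\phi_j}$ by $p_j$ changes the difference of the two energies by $o(n)$. Hence,

$$U(\hat x)+\omega n\,r(\hat x)\le U(x')+\omega n\,r(x')+o(n).$$

Combine this with (11), (14), and the last inequality of Section III-D. If $\delta$ is small enough and $n$ is large, then

$$\sum_{j=0,1}\Big(\lambda_j(\Sigma_j)+\omega r_j(\hat x)+\frac{cu_j}{n}\Big)\le J_0+J_1+3\varepsilon_1.$$

On the other hand, $\lambda_j(\Sigma_j)+\omega k_j(\Sigma_j)\ge J_j$ and $r_j(\hat x)\ge k_j(\Sigma_j)$. Since $3\varepsilon_1<\omega$, we conclude that

$$r_j(\hat x)=k_j(\Sigma_j),\qquad\lambda_j(\Sigma_j)+\omega k_j(\Sigma_j)\le J_j+3\varepsilon_1,\qquad u_j\le3\varepsilon_1n/c.$$

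The equality also shows that every component of $\mathcal G_j$ contains an object.

It remains to bound the Hausdorff distance. Each point of $n\Sigma_j$ is within $2\delta n$ of a piece of label $j$. Each point of $n\Omega_j$ is within $\delta n$ of a pixel of label $j$, since there are only $O(n)$ errors.

Conversely, a pixel of label $j$ that is mapped to a vertex of $\mathcal F_j$ is within $2\delta n$ of $n(\Omega_j\cup\Sigma_j)$. Any other pixel of label $j$ lies in a piece that is joined to $\mathcal F_j$ by a path of pieces outside $\mathcal F_j$. That pixel is within $u_j+2\delta n+1$ of $n(\Omega_j\cup\Sigma_j)$. Taking first $\varepsilon_1$ and then $\delta$ small enough proves Theorem 2. ∎

## IV. Conclusion

On two-color polygonal scenes with periodic boundary conditions and $\beta>0.85$, the global constraint of [1] yields consistent color distributions for every $\omega>0$. Its exponent $1/2$ puts the number of regions in direct competition with the length of filaments. With two classes, the outcome is given by the Steiner problem (6): the estimator counts objects when $\omega<\omega_o$, and colors when $\omega>\omega_c$. If the aim is to count colors, a penalty on the number of classes, as in Theorem 3, does so for every $\omega>0$.

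For $K\ge3$ without such a penalty, we have not determined the limit outside the range $\omega>\omega_+$, nor the number of classes between $\omega_c$ and $\omega_+$. The obstacle is that a thin region of a third class might lower the energy by following a boundary. Scenes with more colors and images with a free border are not covered either. There, filaments could save energy by running along one another or along the border.

## Appendix I

*Lemma 1:* For $r\ge1$, we have $\sum_{x:\,r(x)=r}e^{-\beta_0|\partial x|}\le(Cn^2)^{r+1}$, where $C$ depends only on $K$.

*Proof:* A *plaquette* is a $2\times2$ block of pixels. Its four horizontal and vertical pairs are its *sides*. Its *pattern* is the partition of its pixels according to their labels. A pair is *cut* if its two labels differ.

Give a pattern the energy $\frac12(\text{number of cut sides})+(\text{number of cut diagonals})$. These energies add up to $|\partial x|$. Ten patterns cut a prescribed side. Three of them have energy 2, three have energy 3, three have energy $7/2$, and one has energy 4. Their total weight is

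$$3e^{-2\beta_0}+3e^{-3\beta_0}+3e^{-7\beta_0/2}+e^{-4\beta_0}<0.97.$$

Link two plaquettes if they share a cut side. A *contour* is a connected component of nonconstant plaquettes, together with their patterns. Starting from a given cut side, a contour can be explored in a deterministic order, by revealing at each step the pattern of a new plaquette that has a side known to be cut. The alternatives at each step have total weight less than 1. Hence, the contours through a given side have total weight at most 1.

We claim that a labeling with $r$ regions has at most $r+1$ contours. For each contour $\gamma$, choose a region $R_\gamma$ that meets it. Let $E_\gamma$ be the set of sides of plaquettes of $\gamma$ that have exactly one pixel in $R_\gamma$. The sets $E_\gamma$ are nonempty and disjoint, so they are linearly independent over $\mathbb F_2$. Each of them contains an even number of sides of every plaquette.

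On the torus, among the sets of sides with this parity property, the boundaries of sets of pixels form a subspace of codimension 2. Suppose that a sum of sets $E_\gamma$ is the boundary of a set $A$. A side within one region belongs to no $E_\gamma$. If two diagonal neighbors lie in one region, the two sides that join them through a third pixel belong to the same sets $E_\gamma$. Thus, $A$ is a union of regions. The boundaries of such unions form a space of dimension at most $r-1$, and the claim follows.

The contours determine the regions, and there are $2n^2$ sides. So the sum is at most $K^r\sum_{k\le r+1}(2n^2)^k$. ∎

*Lemma 2:* Let $(Y_s)$ be independent on $G$ or $\mathbb Z^2$, with densities in the family. For a suitable $C$, every pixel $s$, and every $z\ge0$, the probability that some finite connected set $A\ni s$ satisfies $\sum_{u\in A}M(Y_u)>C|A|+z$ is at most $e^{-az}$.

*Proof:* At most $64^k$ connected sets with $k$ pixels contain $s$. Apply Markov's inequality to $\exp(a\sum_AM)$, and sum over $A$, with $C$ large. ∎

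In particular, w.h.p., every connected set $A\subset G$ satisfies

$$\sum_{s\in A}M(y_s)\le C(|A|+\log n). \tag{15}$$

*Proof of Proposition 1:* Let $\alpha=\beta_0/\beta_1$ and $c_1=\min(\alpha,1-\alpha)$. For $p,q\ge0$, one has $p^\alpha q^{1-\alpha}\le\alpha p+(1-\alpha)q-c_1(\sqrt p-\sqrt q)^2$ [15]. Hence,

$$\int p_\theta^\alpha\, p_{\theta'}^{1-\alpha}\le e^{-c_1h^2(\theta,\theta')}.$$

Let $\Lambda$ be the left-hand side of (3). For fixed $(x,\phi)$, Markov's inequality gives

$$P\Big(\alpha\Lambda+c_1\sum_sh^2(\phi_{x_s},\vartheta_s)>\beta_0|\partial x|+C_2r(x)\log n\Big)\le e^{-\beta_0|\partial x|}\,n^{-C_2r(x)}.$$

Sum over all $x$, and over $\phi$ in an $n^{-4}$-net of $\Theta^K$, which has polynomial size. By Lemma 1, the sum tends to zero if $C_2$ is large.

By (1) and (15), moving $\phi$ to the net changes $\Lambda$ by $O(1)$. Since $h^2$ is bounded by the Kullback–Leibler divergence, (1) also gives $h^2(\theta,\theta')\le C\|\theta-\theta'\|$. So the sum of squared distances changes by $O(1)$ as well. ∎

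## Appendix II

The next lemma is known. We include the parity argument of Timár [16], which also inspired the bound on the number of contours in Lemma 1.

*Lemma 3:* The pixels outside a filament $A$ and adjacent to it form a connected set. Consequently, if a binary labeling is constant on $A$ and its neighbors, then changing the label of $A$ creates one region and splits none.

*Proof:* Group the pairs of $\partial A$ according to the component of that set in which their outer pixel lies. A triangle of mutually adjacent pixels contains zero or two pairs of $\partial A$, and in the second case they belong to the same group. Triangles generate the cycles of the lattice modulo 2. So every closed walk crosses each group an even number of times. If there were two groups, a path in $A$ and a path in its complement would yield a closed walk crossing each of them once. ∎

The following lemma allows us to link regions of one label without cutting those of the other. A *path of tiles* is a finite sequence of tiles in which consecutive tiles share a side.

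*Lemma 4:* Let $x$ be a binary labeling of $G$ or $\mathbb Z^2$. Let $B$ be the union of $k$ paths of tiles, each of which contains both labels. Declare two regions with the same label equivalent if they meet a common path, and take the transitive closure. Then there is a labeling $x'$, equal to $x$ outside $B$, such that:

1. every tile of $B$ contains both labels;
2. for each $j$, the number of regions of $x'$ with label $j$ is at most the number of equivalence classes with label $j$.

*Proof:* In each tile of $B$, give each of the four corner pixels the old label of its diagonal neighbor outside the tile. Complete each of the four $2\times2$ quadrants to a checkerboard.

In a quadrant, each label is connected, and each side carries both labels. If two quadrants share a side, the four pixels along that side are mutually adjacent. It follows that each label of $x'$ is connected within each path of tiles.

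Associate a region $\pi(s)$ of $x'$ with each pixel $s$. If $s\notin B$, it is the region of $s$. If $s\in B$, it is the region that contains the pixels of label $x_s$ in the tile of $s$. We show that $\pi(s)=\pi(u)$ whenever $s$ and $u$ are adjacent and $x_s=x_u$. This is clear if both lie outside $B$, in the same tile, or in two tiles of $B$ that share a side.

Suppose that $s\in B$, $u\notin B$, and their tiles share a side. Then $u$ is adjacent to both pixels on one side of a quadrant of the tile of $s$, and one of these has the label $x_u$. Suppose finally that the two tiles share only a corner. Then $s$ and $u$ are the corner pixels, and both keep their label by construction.

Thus, $\pi$ is constant on each equivalence class. It reaches every region of $x'$, because every path contains both old labels. ∎

By (1) and (15), the cost of this modification on $G$ satisfies

$$U(x')\le U(x)+C(|B|+k\log n). \tag{16}$$

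## Appendix III

We prove Proposition 2, and omit the index $j$. Let $\alpha=\beta_0/\beta_1$. Since $p_0\ne p_1$, we can choose $c>0$ with $e^{\alpha c}Ee^{-\alpha w_s}\le1$. Then

$$P\big(H(A)<c|A|-z\big)\le e^{-\alpha\beta|\partial A|-\alpha z}.$$

A filament with $|\partial A|=k$ has diameter less than $k$, so it defines a labeling with two regions on a torus of side $4k$. By Lemma 1, at most $Ck^6e^{\beta_0k}$ such filaments contain a given pixel. Since $\alpha\beta>\beta_0$, the bounds above are summable.

Together with Lemma 2, this yields identically distributed variables $\zeta_s\ge0$, with exponential tails, such that

$$H(A)\ge c|A|-\zeta_s\ \text{ for all filaments }A\ni s,\qquad\sum_{u\in A}M(Y_u)\le C|A|+\zeta_s\ \text{ for all finite connected }A\ni s. \tag{17}$$

In particular, the minimum that defines $T$ is attained. Let $\mathcal E_n$ be the event that $\zeta_s\le C\log n$ throughout $[-n^2,n^2]^2$. We choose $C$ so that $P(\mathcal E_n)\ge1-n^{-2}$.

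A shortest path between two pixels at distance $k$ is a filament with $k+1$ pixels and $|\partial A|=6k+8$. Comparing with this path and using (17), we obtain three facts.

1. $c\|s-s'\|-C\le ET(s,s')\le(6\beta+\kappa)\|s-s'\|+C$.
2. If $A$ attains $T(s,s')$, then $|T(s,s')|$ and $|A|$ have norm $O(1+\|s-s'\|)$ in every $L^p$, $p<\infty$.
3. On $\mathcal E_n$, both are at most $C(\|s-s'\|+\log n)$ whenever $s,s'\in[-n,n]^2$.

The union of two filaments may have holes, and its cost may exceed the sum of their costs. The next lemma replaces the usual concatenation of paths.

*Lemma 5:* Fix $C_1$, and let $n$ be large. On $\mathcal E_n$, let $A,A'\subset[-n^2/2,n^2/2]^2$ be filaments with at most $C_1n$ pixels, at distance at most 3 from each other, and let $s\in A$. Then there is a filament $A''$ that meets the tile of $s$ and every tile met by $A'$. It lies within distance $Cn^{2/3}$ of $A\cup A'$, and

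$$|A''|\le|A|+|A'|+Cn^{2/3},\qquad H(A'')\le H(A)+H(A')+Cn^{2/3}.$$

*Proof:* Let $\ell=\lceil n^{2/3}\rceil$. By averaging over translations, choose a grid of $\ell\times\ell$ cells whose borders contain $O(n^{1/3})$ pixels of $A$. The components of the intersections of $A$ with the cells form $O(n^{1/3})$ pieces.

Since $|A|<\ell^2$, no piece fills its cell, so every piece is adjacent to the complement of $A$. Hence, any union of pieces has a connected complement. In particular, each piece is a filament, and costs at least $-C\log n$. Moreover, $H$ is additive over pieces up to $O(n^{1/3})$. Thus, every union $A_1$ of pieces, including the empty one, satisfies

$$H(A_1)\le H(A)+Cn^{1/3}\log n.$$

If the piece that contains $s$ is within distance 3 of $A'$, put $A_1=\emptyset$ and $s_1=s$. Otherwise, let $A_1$ be the component of $s$ in the union of the pieces at distance more than 3 from $A'$. In this case, $A_1$ is adjacent to a piece within distance 3 of $A'$, so it has a pixel $s_1$ within distance $\ell+4$ of $A'$. In both cases, the complement of $A_1\cup A'$ is connected, by Lemma 3.

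If $s_1\in A'$, take $A''=A'$. Otherwise, join $s_1$ to $A'$ by a path of $O(\ell)$ tiles. This path contains both labels of the indicator function of $A_1\cup A'$. Lemma 4 produces a labeling with one region of each label, and we let $A''$ be its region of label 1. By (17), the modification costs $O(\ell)$. ∎

*Proof of Proposition 2:* By Lemma 5, on $\mathcal E_n$ and for $s,s',s''\in[-n,n]^2$,

$$T(s,s'')\le T(s,s')+T(s',s'')+Cn^{2/3}. \tag{18}$$

For $z\in4\mathbb Z^2$, put $F(z)=ET(0,z)$. The law of $T$ is invariant under translations in $4\mathbb Z^2$. Take expectations in (18), and use the Cauchy–Schwarz inequality and fact 2 outside $\mathcal E_n$. This gives

$$F(z+z')\le F(z)+F(z')+C(1+\|z\|+\|z'\|)^{2/3}.$$

We use the theorem of de Bruijn and Erdős [17]: if $a_{k+l}\le a_k+a_l+g(k+l)$, where $g\ge0$ is nondecreasing and $\sum g(k)/k^2<\infty$, then $a_k/k$ has a limit in $[-\infty,\infty)$. Thus, $\mu(z)=\lim_kF(kz)/k$ exists. It is symmetric, subadditive, and homogeneous under positive integers. By fact 1, it lies between $c\|z\|$ and $(6\beta+\kappa)\|z\|$. So it extends to a norm on $\mathbb R^2$.

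We next bound the variance by resampling, in the spirit of Kesten's bound for paths [18]. Let $A$ attain $T(0,z)$. Replacing $w_s$ by an independent copy $w_s'$ increases $T(0,z)$ by at most $|w_s'-w_s|\mathbf 1_{s\in A}$. The Efron–Stein inequality [19] gives

$$\operatorname{Var}T(0,z)\le2E\sum_{s\in A}\big(w_s^2+Ew_0^2\big).$$

By (1), the variable $\chi=\sup_s|w_s|/\log(2+\|s\|)$ has moments of all orders. Also, $\sum_{s\in A}w_s^2\le\chi^2|A|\log^2(5+|A|)$. Fact 2 then gives $\operatorname{Var}T(0,z)=O(\|z\|\log^2\|z\|)$. Consequently, $T(0,kz)/k\to\mu(z)$ in probability.

Fix $\eta>0$. The last convergence applies simultaneously to the boundedly many pairs of points of $4\lfloor\eta n\rfloor\mathbb Z^2$ in $[-n,n]^2$. By (18) and fact 3, moving $s$ and $s'$ to this grid changes $T(s,s')$ by at most $C\eta n+o(n)$. The same holds for $\mu(s-s')$. Since $\eta$ is arbitrary, part 1 follows.

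For part 2, divide $n[p,q]$ into $k$ equal parts, round the division points to pixels of $[-n,n]^2$, and take an optimal filament between each two consecutive points. By part 1, their total cost is $n\mu(q-p)+o(n)$ w.h.p. By fact 3, each has at most $C(n/k+\log n)$ pixels. Thus, for a large fixed $k$, they lie within distance $\delta n/2$ of the segment. Merging them by $k-1$ applications of Lemma 5 gives the required filament. ∎
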